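# Optimal Sample Sizes and a Sharp Stationarity Threshold for Expected Residual Minimization of Stochastic Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the sample average approximation of the expected residual minimization model for stochastic vector variational inequalities with $m$ Lipschitz mappings on a closed convex, possibly unbounded, subset of $\mathbb R^n$. We first assume a radial monotonicity condition whose random moduli need only have positive means. If the Lipschitz data are sub-Gaussian, then $O((n+\ln m+\ln\frac1\delta)\varepsilon^{-2})$ samples give an $\varepsilon$-optimal solution with probability $1-\delta$. If they only have a moment of order $2q$, $1<q\le2$, a censored approximation achieves the same bound with $\varepsilon^{-q/(q-1)}$ in place of $\varepsilon^{-2}$. For $n\ge2$ and suitable fixed problem constants, no method can improve these orders. We then give a condition under which the stationary points of the approximation problems remain bounded and converge. For continuously differentiable, $\mu$-strongly monotone and $L$-Lipschitz mappings, it holds when $L^2<2\mu^2-(\mu-\alpha)_+^2$, where $\alpha$ is the regularization parameter. For every $L$ above this threshold, local minimizers can escape to infinity.

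**Keywords** Stochastic vector variational inequalities · Expected residual minimization · Sample average approximation · Sample complexity · Stationary points

**Mathematics Subject Classification** 90C33, 90C15

## 1 Introduction

The vector variational inequality (VVI), which goes back to Giannessi [1], describes in particular the weak Pareto solutions of convex multiobjective programs. When its data are random, a single point rarely solves every scenario. For complementarity problems, Chen and Fukushima [2] proposed expected residual minimization (ERM) as a remedy. Luo and Lin [3] extended it to variational inequalities using Fukushima's regularized gap function [4]. Ma et al. [5] treated the stochastic VVI (SVVI) with another gap function.

Zhao, Zhang, Yang and Lin [6] obtained an ERM model for the SVVI by making the scalarization weights decision variables. For its sample average approximation (SAA), they proved convergence of optimal solutions, an exponential rate, and convergence of stationary points [6, Theorems 4.1–4.3]. A robust weighted model was later studied in [7], and an unconstrained model based on the D-gap function in [8].

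Three questions remain after [6]. First, the mappings there are bounded on the feasible set, so the strong monotonicity assumed in [6, Theorem 4.1] forces that set to be bounded. Second, the exponential rate presupposes that the solutions lie in a compact set, needs moment generating functions, and has unspecified constants. Third, the result on stationary points concerns only accumulation points, and weaker conditions for their existence are left as an open problem in [6, Remark 4.2].

General SAA theory does not settle these questions. The bounds in [9], the heavy-tailed bounds of Oliveira and Thompson [10], and the recent bounds of Zekhnini et al. [11] on unbounded sets use the continuity of the loss in the whole decision vector. Applied directly to the ERM model, they involve the dimension $n+m$. The entropy-free bounds of Liu and Tong [12] require convexity. Súkeník and Lampert [13] obtain bounds that are uniform over scalarizations of expected objectives, whereas here the weights enter a nonlinear residual before the expectation is taken.

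In this paper, we address all three questions. Our main result, Theorem 4.2, gives explicit sample sizes for every regularization parameter under a radial monotonicity condition, with no compactness assumption. The number of mappings enters only through $\ln m$, and a censored SAA needs no exponential moment. Theorem 4.3 gives matching lower bounds for arbitrary methods. Theorem 4.4 answers the question on stationary points, and Theorem 4.5 shows that the resulting thresholds for strongly monotone mappings are sharp.

Several tools are borrowed. The Gaussian comparison in Lemma 4.1 follows the vector contraction arguments of [14, 15]. Censoring is the truncated mean idea of [16]. The lower bound uses the usual reduction to testing [17]. To our knowledge, the sample size bounds for this model, the radial inequality in Lemma 2.2, and the two constructions are new.

## 2 Regularized Gap Function for VVI

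Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $\Lambda$ be the unit simplex of $\mathbb R^m$. We use the Euclidean norm and the induced operator norm, and write $t_+:=\max\{t,0\}$ and $K_R:=\{x\in K:\|x\|\le R\}$. For a family $a_1,\dots,a_m$ and $\lambda\in\Lambda$, we put $a_\lambda:=\sum_j\lambda_ja_j$.

A point $x\in K$ solves the VVI with mappings $F_1,\dots,F_m$ if no $y\in K$ satisfies $(y-x)^TF_j(x)<0$ for all $j$. Fix $\alpha>0$ and define
$$\varphi(x,u):=\max_{y\in K}\Big\{(x-y)^Tu-\frac\alpha2\|x-y\|^2\Big\}.$$
By [6, Section 2], $x\in K$ solves the VVI if and only if $\varphi(x,F_\lambda(x))=0$ for some $\lambda\in\Lambda$. A general $G$-norm is allowed in [6]. The substitution $x\mapsto G^{1/2}(x-x_0)$, $F_j\mapsto G^{-1/2}F_j$ with $x_0\in K$ reduces it to the Euclidean norm and gives $0\in K$, which we assume throughout.

We use the notation
$$H:=\mathrm{Proj}_K(x-u/\alpha),\qquad r:=x-H,\qquad w:=u-\alpha r,$$
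$$h(t):=t_+^2-(t-\alpha)_+^2,\qquad \eta(z):=(z-\mathrm{Proj}_Kz)^T\mathrm{Proj}_Kz .$$
The function $h$ is continuous and nondecreasing, and $h(t)>0$ exactly when $t>0$.

**Lemma 2.1** *The function $\varphi$ is continuously differentiable with $\nabla_x\varphi=w$ and $\nabla_u\varphi=r$, and $r$ is $\alpha^{-1}$-Lipschitz in $u$. For $x\in K$,*
$$\|r\|\le\|u\|/\alpha,\qquad\|w\|\le\|u\|,\qquad0\le\varphi(x,u)\le\|u\|^2/(2\alpha),\tag{1}$$
*and, for $x\in K\setminus\{0\}$,*
$$\varphi(x,u)\ge\max_{0\le t\le1}\Big\{t\,x^Tu-\frac{\alpha t^2}2\|x\|^2\Big\}=\frac{\|x\|^2}{2\alpha}\,h\Big(\frac{x^Tu}{\|x\|^2}\Big).\tag{2}$$

*Proof.* Completing the square gives $\varphi(x,u)=\|u\|^2/(2\alpha)-\frac\alpha2\mathrm{dist}^2(x-u/\alpha,K)$, which yields the derivatives. The Lipschitz property and (1) follow from the nonexpansiveness of the projection, from $\|w\|=\alpha\,\mathrm{dist}(x-u/\alpha,K)$, and from the choice $y=x$. For (2), take $y=(1-t)x$. □

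The next inequality will control the derivative of the gap function along rays.

**Lemma 2.2** *For $x\in K\setminus\{0\}$ and $u,v\in\mathbb R^n$,*
$$x^Tw+r^Tv\ \ge\ \frac{\|x\|^2}{\alpha}\,h\Big(\frac{x^T(u+v)}{2\|x\|^2}\Big)-\frac{\|v-u\|^2}{4\alpha}-\alpha\,\eta\Big(x-\frac u\alpha\Big).\tag{3}$$
*Moreover, $\eta(z)/\|z\|^2\to0$ as $\|z\|\to\infty$.*

*Proof.* We have $x=r+H$, $2\varphi(x,u)=r^Tu+r^Tw$ and $H^Tw=-\alpha\eta(x-u/\alpha)$. Hence
$$x^Tw+r^Tv=2\varphi(x,u)+r^T(v-u)-\alpha\eta(x-u/\alpha).$$
Since $\nabla_u\varphi=r$ is $\alpha^{-1}$-Lipschitz,
$$2\varphi\Big(x,\frac{u+v}2\Big)\le2\varphi(x,u)+r^T(v-u)+\frac{\|v-u\|^2}{4\alpha}.$$
Applying (2) to the left-hand side proves (3).

Since $0\in K$, we have $\eta\ge0$ and $\|\mathrm{Proj}_Kz\|\le\|z\|$. Let $\|z_k\|\to\infty$ and $p_k:=\mathrm{Proj}_Kz_k$. Along a subsequence, $z_k/\|z_k\|\to\bar z$ and $p_k/\|z_k\|\to\bar p$. The vector $\bar p$ is a recession direction of $K$, so $p_k+\bar p\in K$ and $(z_k-p_k)^T\bar p\le0$. Therefore $\eta(z_k)/\|z_k\|^2\to(\bar z-\bar p)^T\bar p\le0$. This proves the last assertion. □

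## 3 The ERM Formulation of SVVI

Let $\xi$ be a random vector with values in $\Xi$, and let $F_j:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable in $\xi$. Put $z=(x,\lambda)$ and $g(z,\xi):=\varphi(x,F_\lambda(x,\xi))$. The ERM formulation of [6] is
$$\min\ \theta(z):=\mathbb E[g(z,\xi)]\quad\text{s.t. }z\in K\times\Lambda.\tag{4}$$
For an independent sample $\xi_1,\dots,\xi_N$ of $\xi$, write $\mathbb E_N[f]:=\frac1N\sum_if(\xi_i)$. The SAA problem is
$$\min\ \theta_N(z):=\mathbb E_N[g(z,\cdot)]\quad\text{s.t. }z\in K\times\Lambda.\tag{5}$$
Their solution sets are denoted by $S^*$ and $S_N^*$, and $\theta^*$ is the optimal value of (4). We abbreviate "with probability one" by w.p.1. Limits as $\|x\|\to\infty$ are taken within $K$.

We use the following assumptions.

**(A1)** There is a measurable $\kappa$ with $\mathbb E[\kappa^2]<\infty$ such that, for all $j$, $\xi$ and $x,y\in K$,
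$$\|F_j(0,\xi)\|\le\kappa(\xi),\qquad\|F_j(x,\xi)-F_j(y,\xi)\|\le\kappa(\xi)\|x-y\|.$$

**(A2)** Either $K$ is bounded, or $\mathbb P(\mu^\infty_\lambda>0)>0$ for every $\lambda\in\Lambda$, where
$$\mu_j^\infty(\xi):=\liminf_{\|x\|\to\infty}\frac{x^TF_j(x,\xi)}{\|x\|^2}.$$

**(A3)** There are a constant $\mu>0$ and measurable functions $\mu_j$, with $|\mu_j|\le\kappa$ and $\mathbb E[\mu_j]\ge\mu$, such that
$$x^T\big(F_j(x,\xi)-F_j(0,\xi)\big)\ge\mu_j(\xi)\|x\|^2\quad\text{for all }j,\ \xi\text{ and }x\in K.$$

Condition (A1) is implied by the standing assumptions of [6], and it bounds the individual mappings rather than their sum. Condition (A3) implies (A2). The moduli $\mu_j(\xi)$ may be negative, so the scenarios need not be monotone. Under (A1), $\theta$ is finite and continuous by (1) and dominated convergence. We set
$$W:=\kappa+\kappa^2/\alpha .$$

**Lemma 3.1** *Let $K$ be unbounded. Let $a(x,\lambda,\xi)$, defined for $x\in K$ with $\|x\|\ge1$ and $\lambda\in\Lambda$, be continuous in $(x,\lambda)$, measurable in $\xi$, and dominated in absolute value by an integrable function of $\xi$. Suppose that*
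$$\mathbb E\Big[\liminf_{\|x\|\to\infty,\ \lambda'\to\lambda}a(x,\lambda',\xi)\Big]>0\quad\text{for every }\lambda\in\Lambda.$$
*Then there are constants $R,c>0$ such that $\mathbb E[a]\ge c$ and, w.p.1 for all large $N$, $\mathbb E_N[a]\ge c$, uniformly over $\|x\|\ge R$ and $\lambda\in\Lambda$.*

*Proof.* Let $a_k(\lambda,\xi)$ be the infimum of $a(x,\lambda',\xi)$ over $\|x\|>k$ and $\|\lambda'-\lambda\|<1/k$. By continuity, the infimum may be taken over a countable set, so it is measurable. As $k\to\infty$, it increases to the lower limit above. Thus each $\lambda$ has an index $k(\lambda)$ with $\mathbb E[a_{k(\lambda)}(\lambda,\xi)]>0$. Finitely many of the open balls with center $\lambda$ and radius $1/k(\lambda)$ cover $\Lambda$. The strong law of large numbers for the corresponding finitely many minorants gives the conclusion. □

**Theorem 3.1** *Suppose (A1) and (A2) hold, and let $\alpha>0$ be arbitrary. Then the level sets of $\theta$ are compact. There is a constant $R$ such that $\emptyset\ne S^*\subset K_R\times\Lambda$ and, w.p.1 for all large $N$, $\emptyset\ne S_N^*\subset K_R\times\Lambda$.*

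*Proof.* We may assume that $K$ is unbounded. For $\|x\|\ge1$, the function $a:=g/\|x\|^2$ lies in $[0,2W]$ by (1). By (2), its lower limit is at least $h(\mu_\lambda^\infty)/(2\alpha)$, which has positive expectation. By Lemma 3.1, $\theta$, and eventually $\theta_N$, are at least $c\|x\|^2$ outside a fixed ball. On the other hand, $\theta(0,\lambda)\le\mathbb E[W]$ and $\theta_N(0,\lambda)\le\mathbb E_N[W]\to\mathbb E[W]$. The assertions follow by continuity. □

## 4 Convergence Analysis

We use the uniform law of large numbers [9, Theorem 7.48]. It states that the sample averages of an integrand that is continuous on a compact set, and dominated there by an integrable function, converge uniformly on that set w.p.1.

### 4.1 Convergence of Optimal Solutions and the Optimal Sample Size

**Theorem 4.1** *Suppose (A1) and (A2) hold. Then $\sup_{z\in S_N^*}\mathrm{dist}(z,S^*)\to0$ w.p.1.*

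*Proof.* By Theorem 3.1, the solutions eventually lie in the compact set $K_R\times\Lambda$, on which $\theta_N\to\theta$ uniformly w.p.1. Hence every accumulation point of solutions minimizes $\theta$, and compactness gives the claim. □

This contains [6, Theorem 4.1] and needs neither differentiability nor a restriction on $\alpha$.

For heavy-tailed data we also consider the censored problem
$$\min\ \theta_{N,T}(z):=\mathbb E_N[g(z,\cdot)\chi_T]\quad\text{s.t. }z\in K\times\Lambda,\tag{6}$$
where $\chi_T$ is the indicator of $\{W\le T\}$. It requires the values $\kappa(\xi_i)$ to be available. For $T=\infty$, it is problem (5). From now on,
$$d:=n+\ln m,\qquad \ell:=\ln(1/\delta),$$
and $C_0$ denotes an absolute constant that may change from line to line.

Fix $R>0$ and put $\rho:=1+R$. Define
$$\mathcal F:=\{g(z,\cdot):z\in K_R\times\Lambda\}\cup\{\mu_1,\dots,\mu_m,W\},\qquad U_T:=\sup_{f\in\mathcal F}\big|\mathbb E_N[f\chi_T]-\mathbb E[f\chi_T]\big|.$$
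By (A1) and (1), every $f\in\mathcal F$ satisfies $|f|\le\rho^2W$.

**Lemma 4.1** *Suppose (A1) and (A3) hold, and let $0<\delta<1$.*

*(i) If $\mathbb E[(W\chi_T)^k]\le k!\,v\,b^{k-2}$ for all integers $k\ge2$, then, with probability at least $1-\delta$,*
$$U_T\le C_0\rho^2\Big(\sqrt{v(d+\ell)/N}+b\ell/N\Big).$$

*(ii) If $\mathbb E[W^q]\le\sigma^q$ with $1<q\le2$, then, with probability at least $1-\delta$,*
$$U_\infty\le C_0\rho^2\sigma\big(d^{1-1/q}+\delta^{-1/q}\big)N^{-(1-1/q)}.$$

*Proof.* We first show that
$$\mathbb E[U_T]\le C_0\rho^2\sqrt{d\,\mathbb E[W^2\chi_T]/N}.\tag{7}$$
We use three standard facts from [18].

- *Symmetrization:* $\mathbb E[U_T]\le\frac{C_0}N\mathbb E\sup_f|\sum_i\gamma_i(f\chi_T)(\xi_i)|$, where the $\gamma_i$ are independent standard normal variables.
- *Sudakov–Fernique inequality:* of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
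- *Gaussian concentration:* the expected maximum of $m$ functions of a standard normal vector, each $B$-Lipschitz, exceeds the largest of their means by at most $B\sqrt{2\ln m}$.

Condition on the sample and drop the indices with $\chi_T(\xi_i)=0$. Put $\kappa_i:=\kappa(\xi_i)$ and $V^2:=\sum_iW(\xi_i)^2$. The functions $\mu_1,\dots,\mu_m,W$ contribute at most $V\sqrt{2\ln(2m+2)}$ to the expected supremum.

For $z,z'\in K_R\times\Lambda$, Lemma 2.1 and the bound $\|F_\lambda(x,\xi_i)\|\le\rho\kappa_i$ give
$$|g(z,\xi_i)-g(z',\xi_i)|\le\rho\kappa_i\|x-x'\|+\frac{\rho\kappa_i}\alpha\|F_\lambda(x,\xi_i)-F_{\lambda'}(x',\xi_i)\|.$$
Hence the increment variances of $X_z:=\sum_i\gamma_ig(z,\xi_i)$ are at most those of
$$Y_z:=\sqrt2\rho\Big(V\zeta_0^Tx+\sum_i\frac{\kappa_i}\alpha\zeta_i^TF_\lambda(x,\xi_i)\Big),$$
where the $\zeta_i$ are independent standard normal vectors in $\mathbb R^n$. The process $Y_z$ is affine in $\lambda$. Therefore
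$$\sup_zY_z\le\sqrt2\rho\Big(VR\|\zeta_0\|+\max_jM_j\Big),\qquad M_j:=\sup_{x\in K_R}\sum_i\frac{\kappa_i}\alpha\zeta_i^TF_j(x,\xi_i).$$
The process defining $M_j$ has increment variances at most $V^2\|x-x'\|^2$. Comparing it with $V\zeta_0^Tx$ gives $\mathbb E[M_j]\le VR\sqrt n$. Moreover, $M_j$ is $\rho V$-Lipschitz in $(\zeta_i)_{i\ge1}$, so
$$\mathbb E\max_jM_j\le VR\sqrt n+\rho V\sqrt{2\ln m}.$$
Thus $\mathbb E\sup_zX_z\le C_0\rho^2V\sqrt d$. For any fixed $z_0$, we have $\mathbb E\sup_z|X_z|\le2\mathbb E\sup_zX_z+\mathbb E|X_{z_0}|$ and $\mathbb E|X_{z_0}|\le\rho^2V$. Averaging over the sample and using Jensen's inequality proves (7).

Next, write $U_T-\mathbb E[U_T]=\sum_i\Delta_i$ with Doob martingale differences $\Delta_i$. Replacing $\xi_i$ by $\xi_i'$ changes $U_T$ by at most $\rho^2\big((W\chi_T)(\xi_i)+(W\chi_T)(\xi_i')\big)/N$. Hence, for every real $k\ge1$,
$$\mathbb E\big[|\Delta_i|^k\,\big|\,\xi_1,\dots,\xi_{i-1}\big]\le(2\rho^2/N)^k\,\mathbb E[(W\chi_T)^k].\tag{8}$$

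Bernstein's inequality for martingales [19] states that, if these conditional moments are at most $k!\,v'b'^{\,k-2}$ for all integers $k\ge2$, then $\sum_i\Delta_i\le C_0(\sqrt{Nv'\ell}+b'\ell)$ with probability at least $1-\delta$. Together with (7) and (8), this gives (i).

For (ii), note that
$$\mathbb E[W^2\chi_T]\le\sigma^qT^{2-q},\qquad\mathbb E[W(1-\chi_T)]\le\sigma^qT^{1-q}.\tag{9}$$
Since $\mathbb E[U_\infty]\le\mathbb E[U_T]+2\rho^2\mathbb E[W(1-\chi_T)]$, the choice $T=\sigma(N/d)^{1/q}$ in (7) yields $\mathbb E[U_\infty]\le C_0\rho^2\sigma(d/N)^{1-1/q}$. The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_i\Delta_i|^q\le2\sum_i\mathbb E|\Delta_i|^q$. We apply it to $U_\infty$, use (8), and conclude by Markov's inequality. □

We can now prove the main result.

**Theorem 4.2** *Suppose (A1) and (A3) hold, and let $\alpha,\sigma>0$ and $1<q\le2$. There are constants $C$ and $C_1$, depending only on $\alpha,\mu,\sigma,q$, with the following property. Let $\varepsilon,\delta\in\,]0,1[$, and assume one of the following:*

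*(a) $\mathbb E[e^{W/\sigma}]\le2$, $\ T=\infty$, and $N\ge C\big(n+\ln m+\ln\frac1\delta\big)\varepsilon^{-2}$;*

*(b) $\mathbb E[W^q]\le\sigma^q$, $\ T=\infty$, and $N\ge C\big(n+\ln m+\delta^{-1/(q-1)}\big)\varepsilon^{-q/(q-1)}$;*

*(c) $\mathbb E[W^q]\le\sigma^q$, $\ T=C_1\varepsilon^{-1/(q-1)}$, and $N\ge C\big(n+\ln m+\ln\frac1\delta\big)\varepsilon^{-q/(q-1)}$.*

*Then, with probability at least $1-\delta$, problem (6) has an optimal solution, and each of its optimal solutions $z^N$ satisfies $\theta(z^N)\le\theta^*+\varepsilon$.*

*Proof.* In all three cases, $\mathbb E[W]\le\sigma$. Put $t:=\min\{1,\mu/(2\alpha)\}$. Choose $R$, depending only on $\alpha,\mu,\sigma$, such that
$$\Phi(s):=t\big(\mu s^2/4-(\sigma+1)s\big)>\sigma+1\quad\text{for all }s>R.$$
With this $R$, define
$$Z:=\sup_{f\in\mathcal F}\big|\mathbb E_N[f\chi_T]-\mathbb E[f]\big|,\qquad\varepsilon':=\tfrac12\min\{1,\mu\}\,\varepsilon.$$

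Suppose that $Z\le\varepsilon'$. Then $\mathbb E_N[\mu_\lambda\chi_T]\ge\mu/2$ for all $\lambda\in\Lambda$, and $\mathbb E_N[W\chi_T]\le\sigma+1$. By (2) and (A3), for all $(x,\lambda)\in K\times\Lambda$,
$$\theta_{N,T}(x,\lambda)\ge t\Big(\frac\mu2\|x\|^2-(\sigma+1)\|x\|\Big)-\frac{\alpha t^2}2\|x\|^2\ge\Phi(\|x\|),$$
while $\theta_{N,T}(0,\lambda)\le\sigma+1$ by (1). The same two estimates hold for $\theta$. Thus (4) and (6) have solutions, and all of them lie in $K_R\times\Lambda$. For $z^*\in S^*$, it follows that
$$\theta(z^N)\le\theta_{N,T}(z^N)+Z\le\theta_{N,T}(z^*)+Z\le\theta^*+2Z\le\theta^*+\varepsilon.$$

It remains to show that $Z\le\varepsilon'$ with probability at least $1-\delta$ when $C$ is large.

In case (a), $Z=U_\infty$ and $\mathbb E[W^k]\le k!\,\sigma^k$, so Lemma 4.1(i) applies with $v=\sigma^2$ and $b=\sigma$. Case (b) follows from Lemma 4.1(ii).

In case (c), take $T:=(2\rho^2\sigma^q/\varepsilon')^{1/(q-1)}$, which defines $C_1$. By (9), $Z\le U_T+\varepsilon'/2$, and Lemma 4.1(i) applies with $v=\sigma^qT^{2-q}$ and $b=T$. Both $v/\varepsilon^2$ and $b/\varepsilon$ are constant multiples of $\varepsilon^{-q/(q-1)}$. Hence $U_T\le\varepsilon'/2$ with the required probability. □

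*Remark 4.1* Condition (A3) serves only to locate the solutions. Suppose instead that they are known to lie in $K_R\times\Lambda$, as when $K$ is bounded or as assumed in [6, Theorem 4.2]. After removing the $\mu_j$ from $\mathcal F$, the same proof gives the same bounds on $\theta(z^N)-\theta^*$ under (A1), with constants depending on $R$ instead of $\mu$. Condition (iii) of that theorem implies the moment condition in (a) for some $\sigma$. Thus (a) makes its exponential rate explicit. Case (c) gives an exponential rate without any moment generating function.

The next theorem shows that (a) and (c) have the optimal order in $n,m,\varepsilon,\delta$ jointly, and that (b) has the optimal order for fixed $\delta$. We take $\alpha=1$. Other values follow by replacing $F_j$ with $\alpha F_j$, which multiplies $g$, $\mu$ and $W$ by $\alpha$.

**Theorem 4.3** *Let $\alpha=1$, $n\ge2$, $m\ge1$, $1<q\le2$, $0<\varepsilon\le2^{-7}$ and $0<\delta\le2^{-8}$. There are a compact convex set $K$, mappings $F_1,\dots,F_m$, and a finite family of distributions of $\xi$ with the following properties.*

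*(i) Each $F_j(\cdot,\xi)$ is continuously differentiable and strongly monotone with modulus $1/8$. Under each distribution, (A1) and (A3) hold with $\mu=1/8$ and $\mathbb E[W^q]\le84^q$. If $q=2$, then $W\le42$.*

*(ii) Suppose that a possibly randomized method maps $N$ independent samples to a point $\hat z\in K\times\Lambda$, and that $\theta(\hat z)\le\theta^*+\varepsilon$ with probability at least $1-\delta$ under each distribution. Then*
$$N\ge\frac1{64}\Big(n+\ln m+\ln\frac1\delta\Big)(128\,\varepsilon)^{-q/(q-1)}.$$

*Proof.* If $q=2$, put $\tau=p=1$ and $\gamma=64\varepsilon$. If $q<2$, put $\gamma=1/2$, define $\tau\ge1$ by $\tau^{2-2q}=128\varepsilon$, and put $p=\tau^{-2q}$. In both cases,
$$\gamma\le\tfrac12,\qquad p\tau^{2q}=1,\qquad p\tau^2\gamma=64\varepsilon,\qquad p\gamma^2\le(128\varepsilon)^{q/(q-1)}.\tag{10}$$

Let $k:=n-1$ and $c:=k^{-1/2}(1,\dots,1)\in\mathbb R^k$. Write $x=(x',x_n)$ and take
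$$K:=[-k^{-1/2},k^{-1/2}]^k\times[-\tau,\tau].$$
By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the vertices of the $k$-dimensional cube. A greedy choice therefore gives vertices $v_1,\dots,v_M$, with $M\ge e^{k/8}>1$, whose mutual Euclidean distances are at least $1$. The functions
$$\psi_i(x'):=(1-4\|x'-v_i\|^2)_+^2$$
are continuously differentiable, take values in $[0,1]$, satisfy $\|\nabla\psi_i\|\le4$, and are positive on disjoint sets.

Let $\xi=(s,\iota,b)$. Here $s$ is a uniform sign independent of $(\iota,b)$, and $\iota\in\{0,1\}$ equals $1$ with probability $p$. If $\iota=0$, then $b=0$. If $\iota=1$, then $b$ is an $M\times m$ array of independent signs. Under $P_0$, these signs are all uniform. Under $P_{ij}$, the entry $b_{ij}$ has mean $\gamma$ and the others are uniform. Our family is $\{P_{ij}\}$.

Put $t:=\tau^\iota$ and $a:=t/(2\mathbb E[t])$. Since $1\le\mathbb E[t]\le2$, we have $t/4\le a\le t/2$, and clearly $\mathbb E[a]=1/2$. Define
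$$F_j(x,\xi):=ax+s\Big((a+2)c,\ \iota\tau\big(2-B_j(x')\big)\Big),\qquad B_j:=\frac1{16}\sum_{i=1}^Mb_{ij}\psi_i.$$
We have $|B_j|\le1/16$ and $\|\nabla B_j\|\le1/4$. The symmetric part of the Jacobian of $F_j$ therefore has eigenvalues at least $a-t/8\ge1/8$. Condition (A1) holds with $\kappa=6t$, so $W\le42t^2$. Now (10) gives (i).

To prove (ii), insert $y:=-s(c,\iota\tau)\in K$ in the maximum defining $g$, and average over $s$. The result is
$$\Big(a-\frac12\Big)\|x\|^2+a+\frac32+\iota\tau^2\Big(\frac32-B_\lambda(x')\Big).$$
Taking expectations under $P_{ij}$ and using (10), we obtain
$$\theta(x,\lambda)\ge\theta_0-4\varepsilon\lambda_j\psi_i(x'),\qquad\theta_0:=2+\tfrac32p\tau^2.\tag{11}$$
When $x_n=0$, the point $y$ is the projection of $x-F_\lambda(x,\xi)$ onto $K$, because $a+2-|1-a|\ge1$ and $2-B_\lambda\ge1$. So equality holds in (11) for $x_n=0$. Taking $x=(v_i,0)$ and $\lambda_j=1$ shows that $\theta^*=\theta_0-4\varepsilon$.

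Consequently, under $P_{ij}$, the event
$$A_{ij}:=\{\hat\lambda_j\psi_i(\hat x')>1/2\}$$
has probability at least $1-\delta$. These $Mm$ events are disjoint. Fix one whose probability under $P_0$ is at most $1/(Mm)\le1/2$.

The data processing inequality gives $\mathrm{KL}(P\|Q)\ge P(A)\ln(1/Q(A))-\ln2$ for every event $A$. We apply it to $A_{ij}$ and, with the two measures interchanged, to its complement. This yields
$$\begin{aligned}N\big(\mathrm{KL}(P_{ij}\|P_0)+\mathrm{KL}(P_0\|P_{ij})\big)&\ge(1-\delta)\ln(Mm)+\tfrac12\ell-2\ln2\\&\ge\tfrac12\ln(Mm)+\tfrac14\ell\ \ge\ \frac{d+\ell}{32}.\end{aligned}$$
Here we used $\ell\ge8\ln2$ and $\ln(Mm)\ge(n-1)/8+\ln m\ge d/16$. The sum of the two divergences equals $\frac{p\gamma}2\ln\frac{1+\gamma}{1-\gamma}\le2p\gamma^2$. The last relation in (10) completes the proof. □

### 4.2 Boundedness and Convergence of Stationary Points

Problem (5) is generally nonconvex, so we now turn to its stationary points. We add the following assumption.

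**(A4)** Each $F_j(\cdot,\xi)$ is continuously differentiable near $K$, and its Jacobian satisfies $\|J_j(x,\xi)\|\le\kappa(\xi)$ on $K$.

By Lemma 2.1, with $u=F_\lambda(x,\xi)$,
$$\nabla_xg=w+J_\lambda^Tr,\qquad\partial g/\partial\lambda_j=r^TF_j.\tag{12}$$
On bounded subsets of $K\times\Lambda$, these derivatives are dominated by a multiple of $W$. Thus $\theta$ is continuously differentiable relative to $K\times\Lambda$, with gradient $\nabla\theta=\mathbb E[\nabla g]$.

A point $\bar z\in K\times\Lambda$ is called stationary for (4) if $(z-\bar z)^T\nabla\theta(\bar z)\ge0$ for all $z\in K\times\Lambda$, and similarly for (5). The sets of stationary points are denoted by $\Sigma^*$ and $\Sigma_N$.

For unbounded $K$, define
$$\nu_j(\xi):=\liminf_{\|x\|\to\infty}\frac{x^T\big(F_j(x,\xi)+J_j(x,\xi)x\big)}{2\|x\|^2},\qquad D_j(\xi):=\limsup_{\|x\|\to\infty}\frac{\|J_j(x,\xi)x-F_j(x,\xi)\|}{\|x\|}.$$
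The first quantity measures monotonicity at infinity. The second measures the failure of Euler's identity for homogeneous mappings. Our condition requires the first to outweigh the second.

**(A5)** Either $K$ is bounded, or $\mathbb E[D_\lambda^2]<4\,\mathbb E[h(\nu_\lambda)]$ for every $\lambda\in\Lambda$.

For affine mappings, $D_j=0$ and $\nu_j=\mu_j^\infty$, so (A5) coincides with (A2).

**Theorem 4.4** *Suppose (A1) and (A4) hold.*

*(i) W.p.1, every accumulation point of every sequence $z^N\in\Sigma_N$ belongs to $\Sigma^*$.*

*(ii) If (A5) also holds, then $\Sigma^*$ is nonempty and compact. W.p.1, the sets $\Sigma_N$ are nonempty and lie in a fixed compact set for all large $N$, and $\sup_{z\in\Sigma_N}\mathrm{dist}(z,\Sigma^*)\to0$.*

*Proof.* W.p.1, $\nabla\theta_N\to\nabla\theta$ uniformly on $K_R\times\Lambda$ for every integer $R$. Passing to the limit in $(z-z^N)^T\nabla\theta_N(z^N)\ge0$ proves (i).

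For bounded $K$, part (ii) follows from (i) by compactness. Let $K$ be unbounded, and put $a:=x^T\nabla_xg/\|x\|^2$ for $\|x\|\ge1$. By (1) and (12), $|a|\le2W$.

By (12), $x^T\nabla_xg$ is the left-hand side of (3) with $u=F_\lambda(x,\xi)$ and $v=J_\lambda(x,\xi)x$. For fixed $\xi$, we have $\|x-u/\alpha\|\le(1+2\kappa/\alpha)\|x\|$. Since $\eta$ is continuous, Lemma 2.2 gives $\eta(x-u/\alpha)/\|x\|^2\to0$ as $\|x\|\to\infty$, uniformly in $\lambda$. Hence (3) yields
$$\liminf_{\|x\|\to\infty,\ \lambda'\to\lambda}a(x,\lambda',\xi)\ge\frac1\alpha\Big(h(\nu_\lambda(\xi))-\frac{D_\lambda(\xi)^2}4\Big).$$
By (A5) and Lemma 3.1, there are $R,c>0$ such that, w.p.1 for all large $N$,
$$x^T\nabla_x\theta(x,\lambda)\ge c\|x\|^2,\qquad x^T\nabla_x\theta_N(x,\lambda)\ge c\|x\|^2\qquad(\|x\|\ge R,\ \lambda\in\Lambda).\tag{13}$$

Testing stationarity of $(x,\lambda)$ with the feasible point $(0,\lambda)$ shows that the corresponding left-hand side in (13) is nonpositive. Thus $\Sigma^*$ and $\Sigma_N$ lie in $K_R\times\Lambda$, and they are closed by continuity of the gradients.

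By (13), both objectives increase along rays outside $K_R$. Their minimizers over $K_R\times\Lambda$ are therefore global minimizers, so $\Sigma^*$ and $\Sigma_N$ are nonempty. The convergence follows from (i) and compactness. □

*Remark 4.2* Part (i) is the standard limiting argument; the new content is (ii). Suppose that $K$ is described by differentiable convex inequalities and affine equations, as in [6]. Then KKT points are stationary in our sense, and stationary points are KKT points whenever Abadie's constraint qualification holds. The cone-continuity property assumed in [6, Theorem 4.3] is strictly stronger than Abadie's condition [21]. Thus (i) contains that theorem.

**Corollary 4.1** *Suppose (A1) and (A4) hold, and each $F_j(\cdot,\xi)$ is strongly monotone on $K$ with modulus $\mu>0$. The conclusions of Theorem 4.4(ii) hold under either of the following conditions:*

*(a) $\|J_j(x,\xi)-J_j(y,\xi)\|\le D$ for all $j$, $\xi$ and $x,y\in K$, where $D^2<4\big(\mu^2-(\mu-\alpha)_+^2\big)$;*

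*(b) each $F_j(\cdot,\xi)$ is $L$-Lipschitz on $K$, where $L^2<2\mu^2-(\mu-\alpha)_+^2$.*

*For $\alpha\ge\mu$, these conditions read $D<2\mu$ and $L<\sqrt2\,\mu$.*

*Proof.* We may assume that $K$ is unbounded. Put $u:=F_j(x,\xi)-F_j(0,\xi)$ and $v:=J_j(x,\xi)x$. Strong monotonicity on the segment $[0,x]$ gives $x^Tu\ge\mu\|x\|^2$ and $x^Tv\ge\mu\|x\|^2$. Hence $\nu_j\ge\mu$.

In case (a), the identity $u=\int_0^1J_j(tx,\xi)x\,dt$ gives $D_j\le D$. In case (b),
$$\|u-v\|^2=2\|u\|^2+2\|v\|^2-\|u+v\|^2\le4(L^2-\mu^2)\|x\|^2,$$
so $D_j^2\le4(L^2-\mu^2)$. In either case, $D_\lambda^2$ is bounded by a constant smaller than $4h(\mu)$, and (A5) holds. □

Neither threshold can be enlarged, for any $\alpha$ and $\mu$.

**Theorem 4.5** *Let $\alpha,\mu,D,L>0$ satisfy*
$$D^2>4\big(\mu^2-(\mu-\alpha)_+^2\big),\qquad L^2>2\mu^2-(\mu-\alpha)_+^2.$$
*Let $K=[0,\infty[\,\times\mathbb R$, and let $\xi$ be a uniform sign. There is a mapping $F=F_1=\dots=F_m$, with Jacobian $J$, that has the following properties.*

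*(i) Each $F(\cdot,\xi)$ is continuously differentiable, $\mu$-strongly monotone and $L$-Lipschitz. Moreover, $F(0,\xi)=0$ and $\|J(x,\xi)-J(y,\xi)\|\le D$ for all $x,y$.*

*(ii) W.p.1, for all large $N$, the set of local minimizers of (5) is unbounded.*

*Proof.* Choose $\bar\mu>\mu$ close to $\mu$, with $\bar\mu\ne\alpha$, and put $\beta:=\sqrt{h(\bar\mu)}$. By the hypotheses, $\bar\mu$ and a small $\varepsilon>0$ can be chosen so that
$$\bar\mu-2\beta\varepsilon\ge\mu,\qquad\sqrt{\bar\mu^2+\beta^2}+2\beta\varepsilon\le L,\qquad2\beta+4\beta\varepsilon\le D.\tag{14}$$

Let $\omega:[0,\infty[\,\to[0,1]$ be a smooth function that equals $1$ near $0$, vanishes on $[1/2,\infty[$, and satisfies $t|\omega'(t)|\le\varepsilon$. A sufficiently slow smooth step in the variable $\ln t$ has these properties. Let $Q(x_1,x_2):=(-x_2,x_1)$ and $x^k:=(4^k,0)$. Define
$$F(x,\xi):=\bar\mu x+\xi\beta Qx-2\xi\beta\sum_{k\ge0}\omega\big(4^{-k}\|x-x^k\|\big)\,Q(x-x^k).$$
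The supports of the summands are disjoint, locally finite, and do not contain $0$. At every point, the Jacobian has the form $\bar\mu I+cQ+E$ with $|c|\le\beta$ and $\|E\|\le2\beta\varepsilon$. Since $Q$ is skew-symmetric and orthogonal, (14) gives (i).

Now let $x=4^k(1+a,b)$, where $(a,b)$ lies in a small neighbourhood of $0$ that does not depend on $k$. Then
$$F(x,\xi)=4^k\big(\bar\mu(1+a)+\xi\beta b,\ \ \bar\mu b+\xi\beta(1-a)\big).$$
Denote the two coordinates of this vector by $u_1$ and $u_2$. The first coordinate of $x-F/\alpha$ has the sign of $\alpha-\bar\mu$. Therefore
$$g=\frac{u_2^2}{2\alpha}+\begin{cases}u_1^2/(2\alpha),&\bar\mu<\alpha,\\ x_1u_1-\alpha x_1^2/2,&\bar\mu>\alpha.\end{cases}$$
In both cases, $g=16^kG_\xi(a,b)$, where $G_1$ and $G_{-1}$ are quadratic polynomials independent of $k$ and $\lambda$. We have $\beta^2=\bar\mu^2$ in the first case and $\beta^2=2\alpha\bar\mu-\alpha^2$ in the second. Hence
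$$\frac{G_1+G_{-1}}2=\begin{cases}\beta^2(1+a^2+b^2)/\alpha,&\bar\mu<\alpha,\\ \beta^2(1+a^2)/\alpha+\bar\mu^2b^2/(2\alpha),&\bar\mu>\alpha.\end{cases}$$
This polynomial has a positive definite Hessian and is minimized at $0$.

W.p.1, the empirical frequency $p_N$ of $\xi=1$ tends to $1/2$. For all large $N$, the polynomial $p_NG_1+(1-p_N)G_{-1}$ thus has a minimizer $(a_N,b_N)$ in the interior of the chosen neighbourhood. Then $\big(4^k(1+a_N,b_N),\lambda\big)$ is a local minimizer of (5) for every $k\ge0$ and every $\lambda\in\Lambda$. □

*Remark 4.3* In this example, $x=0$ solves every scenario, so $\theta^*=0$. By (2), all the functions $\theta_N$ and $\theta$ are bounded below by $h(\mu)\|x\|^2/(2\alpha)$. Nevertheless, the choice $k=N$ gives stationary points $z^N$ that have no accumulation point and satisfy $\theta(z^N)\to\infty$. Uniform coercivity of the objectives, mentioned as a sufficient condition in [6, Remark 4.2], therefore controls the global minimizers but not the stationary points.

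## 5 Conclusions

For the ERM model (4) under (A1) and (A3), we have determined the minimax order of the sample size in $n$, $m$, $\varepsilon$ and $\delta$, for $n\ge2$ and suitable fixed problem constants. The SAA attains this order for sub-Gaussian $\kappa$, and its censored version attains it when $\kappa$ has a moment of order $2q$ with $1<q\le2$. We have also given a condition under which stationary points stay bounded and converge on unbounded feasible sets, with sharp thresholds for strongly monotone mappings.

The sample size bounds concern global solutions of the sampled problem and do not address the cost of computing them. Their best dependence on $\alpha$, $\mu$ and $\sigma$ remains open, as do the equality cases in the thresholds of Corollary 4.1.
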